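# Logarithmic Regret for Strongly Convex Repeated Games by Comparing Tangents

Claude

*Autonomous unpublished manuscript*

## Abstract

In a strongly convex repeated game, every loss function curves at least $\sigma$ times as much as a fixed regularizer. Shalev-Shwartz and Singer showed that mirror descent with step size $1/(\sigma t)$ has regret at most $\frac{L}{\sigma}(1+\log T)$ in such games, where $2L$ bounds the squared dual norms of the sub-gradients. We give a simpler proof, for the same algorithm, under the same assumptions and with the same constant. It rests on one observation: an affine function that lies below the regularizer also lies below the regularizer's tangent at the point where the gap between them is smallest. The proof needs no three-point identity, no Pythagorean inequality, and no term that measures the distance between consecutive predictions.

## 1 Introduction

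Consider a predictor who faces an opponent for $T$ rounds. In round $t$ she commits to a point $\mathbf w_t$ of a convex set $S$, is shown a convex function $g_t$, and pays $g_t(\mathbf w_t)$. Her regret against a point $\mathbf u\in S$ is

$$\sum_{t=1}^T g_t(\mathbf w_t)-\sum_{t=1}^T g_t(\mathbf u).$$

Hazan et al. [5] proved that projected gradient descent has logarithmic regret when the losses are strongly convex in the Euclidean sense. The main theorem of Shalev-Shwartz and Singer [13, Thm. 1] extends this to arbitrary norms and to losses that are strongly convex with respect to a regularizer $f$. This paper gives a simpler proof of that theorem.

The proof in [13] is built on the three-point identity for Bregman divergences [3]. Later analyses use the same identity [6], sometimes together with the Pythagorean inequality for Bregman projections [12]. Other approaches first set up a dual problem [7] or an equivalence with a second algorithm [4, 10]. The shortest argument we know is that of Lu [9, Sec. 4], which is written for a fixed objective but carries over to the game. It quotes the three-point property, a consequence of the identity, and then estimates a remainder that depends on $\mathbf w_{t+1}-\mathbf w_t$.

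We follow the tangents of $f$ instead. Take the tangent at $\mathbf w_t$, tilt it by the gradient step, and lower it by a constant so that it stays below $f$. The algorithm moves to the point where the resulting plane comes closest to $f$, and the tangent at that point lies above the plane throughout $S$. Adding up these comparisons proves the theorem. Since the plane is lowered before the move, no remainder arises.

Sec. 2 gives the definitions and the lemma on tangents. Sec. 3 recalls the algorithm, proves the regret bound, and identifies what the proof shares with earlier ones. Sec. 4 records the consequence for regularized loss minimization.

## 2 Mathematical Background

Throughout, $S\subseteq\mathbb R^n$ is non-empty and convex, $\|\cdot\|$ is any norm, and $\|\boldsymbol\lambda\|_\star=\sup_{\|\mathbf x\|\le1}\langle\boldsymbol\lambda,\mathbf x\rangle$ is its dual. An inequality between functions is meant to hold at every point of $S$. We write $\partial g(\mathbf v)$ for the set of sub-gradients of $g:S\to\mathbb R$ at $\mathbf v$.

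As in [13], the regularizer $f:S\to\mathbb R$ is convex, differentiable and closed (its sublevel sets are closed). Its conjugate is $f^\star(\boldsymbol\theta)=\sup_{\mathbf w\in S}\left(\langle\boldsymbol\theta,\mathbf w\rangle-f(\mathbf w)\right)$. Its *tangent* at $\mathbf v\in S$ is the affine function

$$\tau_{\mathbf v}(\mathbf w)=f(\mathbf v)+\langle\nabla f(\mathbf v),\mathbf w-\mathbf v\rangle .$$

The gap $f(\mathbf w)-\tau_{\mathbf v}(\mathbf w)$ is the Bregman divergence $B_f(\mathbf w\|\mathbf v)$. In this notation, the two notions of strong convexity used in [13] read as follows.

**Definition 1** *The function $f$ is 1-strongly convex with respect to $\|\cdot\|$ if for all $\mathbf u,\mathbf v\in S$,*

$$f(\mathbf u)-\tau_{\mathbf v}(\mathbf u)\ \ge\ \tfrac12\|\mathbf u-\mathbf v\|^2 .$$

**Definition 2** *A convex function $g$ is $\sigma$-strongly convex with respect to $f$ if for all $\mathbf u,\mathbf v\in S$ and $\boldsymbol\lambda\in\partial g(\mathbf v)$,*

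$$g(\mathbf u)\ \ge\ g(\mathbf v)+\langle\boldsymbol\lambda,\mathbf u-\mathbf v\rangle+\sigma\big(f(\mathbf u)-\tau_{\mathbf v}(\mathbf u)\big).$$

Our analysis rests on the following fact.

**Lemma 1** *Let $a$ be an affine function with $a\le f$, and let $\mathbf v$ minimize $f-a$ over $S$. Then $a\le\tau_{\mathbf v}$.*

**Proof** Let $\mathbf u\in S$. The value of $f-a$ at $\mathbf v$ is non-negative. So is its derivative at $\mathbf v$ along $\mathbf u-\mathbf v$, because $\mathbf v$ is a minimizer and $S$ is convex. The sum of these two numbers is $\tau_{\mathbf v}(\mathbf u)-a(\mathbf u)$. ■

## 3 Logarithmic Regret for Strongly Convex Repeated Games

The algorithm of [13] is the following instance of mirror descent [2, 11].

- Start from any $\mathbf w_1\in S$.
- In round $t=1,2,\dots,T$:
  1. Predict $\mathbf w_t$ and observe $g_t$.
  2. Pick any $\boldsymbol\lambda_t\in\partial g_t(\mathbf w_t)$ and let $\eta_t=1/(\sigma t)$.
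  3. Let $\mathbf w_{t+1}$ minimize $f(\mathbf w)-\langle\nabla f(\mathbf w_t)-\eta_t\boldsymbol\lambda_t,\ \mathbf w\rangle$ over $\mathbf w\in S$.

In [13], step 3 is written as $\mathbf w_{t+1}=\nabla f^\star(\nabla f(\mathbf w_t)-\eta_t\boldsymbol\lambda_t)$. It is standard that both forms are well defined and give the same point. For completeness we prove this in App. A.

**Example 1** *For $f(\mathbf w)=\frac12\|\mathbf w\|_2^2$ on a closed convex set, step 3 projects $\mathbf w_t-\eta_t\boldsymbol\lambda_t$ onto $S$, as in [5]. For the negative entropy on the simplex, it is the exponentiated gradient update [8]. If $\mathbf w_1$ has positive coordinates then so do all later iterates. This is enough for the analysis below, which differentiates $f$ only at the iterates.*

### 3.1 Analysis

**Theorem 1 (Shalev-Shwartz and Singer [13])** *Let $f$ be 1-strongly convex with respect to $\|\cdot\|$, and let $\sigma>0$. Suppose that in every round $g_t$ is $\sigma$-strongly convex with respect to $f$ and $\frac12\|\boldsymbol\lambda_t\|_\star^2\le L$. Then for every $T\ge1$ and every $\mathbf u\in S$,*

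$$\sum_{t=1}^T g_t(\mathbf w_t)-\sum_{t=1}^T g_t(\mathbf u)\ \le\ \frac L\sigma\,(1+\log T).$$

**Proof** Write $\tau_t$ for the tangent at $\mathbf w_t$. Tilt and lower it to obtain the affine function

$$a_t(\mathbf w)=\tau_t(\mathbf w)-\eta_t\langle\boldsymbol\lambda_t,\mathbf w-\mathbf w_t\rangle-\eta_t^2L .$$

This function lies below $f$. Indeed, with $r=\|\mathbf w-\mathbf w_t\|$, Definition 1 and $\|\boldsymbol\lambda_t\|_\star\le\sqrt{2L}$ give

$$f(\mathbf w)-a_t(\mathbf w)\ \ge\ \tfrac12r^2-\eta_t\sqrt{2L}\,r+\eta_t^2L\ =\ \tfrac12\big(r-\eta_t\sqrt{2L}\big)^2\ \ge\ 0. \tag{1}$$

By step 3, $\mathbf w_{t+1}$ minimizes $f-a_t$, so Lemma 1 yields $a_t\le\tau_{t+1}$. Now apply Definition 2. With $f$, $a_t$ and the tangents all evaluated at $\mathbf u$,

$$\begin{aligned}
g_t(\mathbf w_t)-g_t(\mathbf u)-\eta_tL\ &\le\ -\langle\boldsymbol\lambda_t,\mathbf u-\mathbf w_t\rangle-\eta_tL+\sigma(\tau_t-f)\\
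&=\ \sigma t\,(a_t-\tau_t)+\sigma(\tau_t-f)\\
&\le\ \sigma\big(t\,\tau_{t+1}-(t-1)\,\tau_t-f\big).
\end{aligned}$$

The last expression telescopes, and therefore

$$\sum_{t=1}^T\big(g_t(\mathbf w_t)-g_t(\mathbf u)\big)-\frac L\sigma\sum_{t=1}^T\frac1t\ \le\ \sigma T\big(\tau_{T+1}(\mathbf u)-f(\mathbf u)\big)\ \le\ 0. \tag{2}$$

Since $\sum_{t=1}^T1/t\le1+\log T$, the theorem follows. ■

To see what has been saved, rewrite $a_t\le\tau_{t+1}$ in terms of divergences. It becomes

$$\eta_t\langle\boldsymbol\lambda_t,\mathbf w_t-\mathbf u\rangle\ \le\ B_f(\mathbf u\|\mathbf w_t)-B_f(\mathbf u\|\mathbf w_{t+1})+\eta_t^2L .$$

This is the usual one-step inequality [13, Lemma 3], whose proof takes up most of the original analysis. The known derivation splits the inner product at $\mathbf w_{t+1}$ and applies the optimality condition to one part. It then converts the result into three divergences by the three-point identity. Finally, it plays the third divergence, $B_f(\mathbf w_{t+1}\|\mathbf w_t)$, against the other part of the inner product. In [9] the optimality condition and the identity are packaged in the three-point property, which is quoted without proof. Our argument has no splitting, no identity and no third divergence. Lemma 1 only checks two signs.

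The simplification lies in this derivation, and the elementary inequalities beneath it are the familiar ones. The inequality $a_t\le f$ is, in different notation, the "key property" of Lu [9, Prop. 3.1]. The sign of the derivative in Lemma 1 is the first-order optimality condition, which also appears in [13, Lemma 2] and is made a defining property of the iterates in [6]. The weights $t$ and $t-1$ in the telescoping sum are those of the standard potential, as presented for the Euclidean case in [1, Sec. 2.2].

The norm is needed only in Eq. (1). Suppose instead that $\langle\boldsymbol\lambda_t,\mathbf w_t-\mathbf w\rangle\le G\sqrt{2B_f(\mathbf w\|\mathbf w_t)}$ on $S$ and that the minimizers in step 3 exist. Then Eq. (1) holds with $r=\sqrt{2B_f(\mathbf w\|\mathbf w_t)}$ and $L=G^2/2$. Hence the same proof gives the bound $\frac{G^2}{2\sigma}(1+\log T)$ of Zhou et al. [14, Thm. 5.3] for relatively Lipschitz losses.

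## 4 Regularized Loss Minimization

The motivating application in [13] is to minimize $P=\sigma f+h$ over $S$, where $h$ is a convex empirical loss. Run the algorithm with $g_t=P$ and $\boldsymbol\lambda_t=\sigma\nabla f(\mathbf w_t)+\mathbf z_t$, where $\mathbf z_t\in\partial h(\mathbf w_t)$. Eq. (2) then controls the average iterate and the last iterate together. For a Euclidean bound of this form, see [4].

**Corollary 1** *Let $f$ be as in Thm. 1, suppose that $\frac12\|\boldsymbol\lambda_t\|_\star^2\le L$ for all $t$, and let $\bar{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w_t$. If $\mathbf w^\star$ minimizes $P$ over $S$, then*

$$P(\bar{\mathbf w})-P(\mathbf w^\star)+\frac\sigma2\|\mathbf w_{T+1}-\mathbf w^\star\|^2\ \le\ \frac{L\,(1+\log T)}{\sigma T}.$$

**Proof** The proof of Thm. 1 uses Definition 2 only with $\mathbf v=\mathbf w_t$ and $\boldsymbol\lambda=\boldsymbol\lambda_t$. In the present setting that inequality reduces to $h(\mathbf u)\ge h(\mathbf w_t)+\langle\mathbf z_t,\mathbf u-\mathbf w_t\rangle$, so Eq. (2) holds. Take $\mathbf u=\mathbf w^\star$ and divide by $T$. Then apply Definition 1 at $\mathbf w_{T+1}$ and Jensen's inequality to $P$. ■

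## A The Two Forms of the Update

The following standard fact serves only to match step 3 with the notation of [13].

**Lemma 2** *Let $f$ be as in Thm. 1 and let $\boldsymbol\theta\in\mathbb R^n$. Then $f^\star$ is differentiable at $\boldsymbol\theta$, and $\nabla f^\star(\boldsymbol\theta)$ is the unique minimizer of $f-\langle\boldsymbol\theta,\cdot\rangle$ over $S$.*

**Proof** The sublevel sets of $f-\langle\boldsymbol\theta,\cdot\rangle$ are closed because $f$ is closed, and they are bounded by the quadratic growth in Definition 1. Hence a minimizer exists. Let $\mathbf v$ be any minimizer and put $a(\mathbf w)=\langle\boldsymbol\theta,\mathbf w\rangle-f^\star(\boldsymbol\theta)$. Then $a\le f$, with equality at $\mathbf v$. By Lemma 1 and Definition 1,

$$f(\mathbf w)-a(\mathbf w)\ \ge\ f(\mathbf w)-\tau_{\mathbf v}(\mathbf w)\ \ge\ \tfrac12\|\mathbf w-\mathbf v\|^2 .$$

For every $\boldsymbol\delta\in\mathbb R^n$, the definition of $f^\star$ gives

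$$f^\star(\boldsymbol\theta+\boldsymbol\delta)-f^\star(\boldsymbol\theta)-\langle\boldsymbol\delta,\mathbf v\rangle\ =\ \sup_{\mathbf w\in S}\Big(\langle\boldsymbol\delta,\mathbf w-\mathbf v\rangle-\big(f(\mathbf w)-a(\mathbf w)\big)\Big).$$

The choice $\mathbf w=\mathbf v$ shows that the supremum is at least $0$. It is at most $\sup_{r\ge0}\left(\|\boldsymbol\delta\|_\star r-\frac12r^2\right)=\frac12\|\boldsymbol\delta\|_\star^2$. Thus $f^\star$ is differentiable at $\boldsymbol\theta$ with gradient $\mathbf v$, which also shows that $\mathbf v$ is unique. ■
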